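# On the Convex Hulls in Ferro's Minimax Theorem.

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We order $\mathbf R^n$ by an arbitrary pointed convex cone $K$, closed or not, and consider continuous concave-convex $n$-valued functions on products of two compact convex subsets of $\mathbf R^N$. We determine how many points the two convex hulls in Ferro's minimax inequality may require: some function needs at least $r$ points in one hull and $s$ in the other if and only if $r,s\le N$ and $r+s\le d(K)+2$, where $d(K)$ is an explicit integer. In particular we characterize the cones for which the hulls can be removed.*

## 1. – Introduction.

Let $X\subset\mathbf R^m$ and $Y\subset\mathbf R^k$ be compact and convex. Let $f:X\times Y\to\mathbf R^n$ be continuous, concave in $x$ and convex in $y$ with respect to a closed pointed convex cone $K$ with non-empty interior. Ferro [1, Theorem 5.2] proved that

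$$\beta_0\le\alpha_0\quad\text{for some}\quad \beta_0\in\operatorname{co}\operatorname*{Inf_0}_{y\in Y}\operatorname*{Max}_{x\in X}f(x,y),\qquad \alpha_0\in\operatorname{co}\operatorname*{Sup_0}_{x\in X}\operatorname*{Min}_{y\in Y}f(x,y).\tag{1.1}$$

His proof writes $\alpha_0$ as a convex combination of $k+1$ points, and $\beta_0$ as one of $m+1$ points.

For closed cones the hulls are now known to be superfluous: one composes $f$ with a strictly positive functional and takes a saddle-point. This idea goes back to Shapley [10]; see [8], and [13] for cones with pointed closure. Later minimax theorems such as those of [2], [14] use the larger sets of weakly minimal and weakly maximal values.

Orderings in which some criteria have priority over others admit no strictly positive functional. Saddle-points may then fail to exist, as Fishburn [3] showed for the lexicographic order (on which see also [7]). Ferro's fixed point argument uses no such functional, and for these orderings it makes sense to ask whether his hulls are necessary.

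We show that they can be necessary, and we find how large they must be. To every pointed convex cone we attach an integer $d(K)$. We prove that (1.1) holds with $r$ points for $\alpha_0$ and $s$ points for $\beta_0$, for some $r,s$ such that

$$r\le k,\qquad s\le m,\qquad r+s\le d(K)+2 .$$

When $m=k$ we construct, for every cone and every such pair $(r,s)$, a function for which neither number can be lowered.

For instance, let the criteria be divided into priority levels of sizes $n_1,\dots,n_h$, each level being ordered componentwise. Then $d(K)=\sum_{j\ge3}(n_j-1)$. So the hulls can be removed for all $f$ exactly when every level after the second consists of a single criterion.

Section 2 deals with the ordering and with $d(K)$. Section 3 refines Ferro's fixed point argument, and Section 4 contains the examples. The minimax theorems are in Section 5.

## 2. – Orderings induced by non-closed cones.

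Throughout the paper $K\subset\mathbf R^n$ satisfies only the following condition:

(H) $K$ is a convex cone and $K\cap(-K)=\{0\}$.

We write $a\le b$ if $b-a\in K$, and $a<b$ if moreover $a\ne b$. We put

$$L=\operatorname{cl}K\cap(-\operatorname{cl}K),\qquad K_1=K\cap L,\qquad C=\operatorname{cl}K_1 .$$

The relative interior of any convex cone $G$ satisfies

$$\operatorname{ri}G+\operatorname{cl}G\subset\operatorname{ri}G\tag{2.1}$$

by [9, Theorem 6.1]. If $G\neq\{0\}$ is pointed, then $0\notin\operatorname{ri}G$. In particular $L\cap\operatorname{ri}K=\emptyset$ when $K\ne\{0\}$.

LEMMA 2.1. – Let $G$ be a closed convex cone and $M=G\cap(-G)$. There is a linear functional $\rho$ which vanishes on $M$ and satisfies $\rho(z)\ge\operatorname{dist}(z,M)$ for $z\in G$.

PROOF. – The orthogonal projection onto $M^\perp$ maps $G$ onto the closed pointed cone $G\cap M^\perp$. The convex hull of the unit vectors of this cone is compact and does not contain $0$. Take a linear functional which is at least $1$ on that hull, and compose it with the projection. □

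From now on $\lambda$ denotes such a functional for $G=\operatorname{cl}K$. Thus

$$\lambda\ge0\ \text{ on }K,\qquad\lambda=0\ \text{ on }L,\qquad K\cap\ker\lambda=K_1.\tag{2.2}$$

The next fact is known (see [4], [12]); we include a proof.

LEMMA 2.2. – If $A\subset\mathbf R^n$ is compact, every point of $A$ lies above a minimal element of $A$ and below a maximal one.

PROOF. – By symmetry and Zorn's lemma it suffices to find a lower bound in $A$ for a non-empty chain $B\subset A$. Choose $b$ in the intersection of the nested compact sets $\operatorname{cl}\{c'\in B:c'\le c\}$, $c\in B$.

For $c\in B$ let $G_c\subset K$ be the convex cone generated by the differences $c'-c''$, where $c',c''\in B$ and $c''\le c'\le c$. The span of $G_c$ decreases with $c$, so it equals a fixed space $W$ for all $c$ below some $c_0\in B$.

For such a $c$ there are $c=c_1\ge\dots\ge c_h$ in $B$ whose consecutive differences span $W$. Their sum $c-c_h$ belongs to $\operatorname{ri}G_c$, while $c_h-b\in\operatorname{cl}G_c$. By (2.1), $c-b\in K$. Hence $b$ is a lower bound of $B$. □

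We recall the notation of [1], which we need only for bounded sets $A$. The set of maximal elements of $\operatorname{cl}A$ is $\operatorname{Sup}A$. Those of its elements which lie above some point of $A$ form $\operatorname{Sup}_0A$, and $\operatorname{Max}A=A\cap\operatorname{Sup}A$. The sets $\operatorname{Inf}A$, $\operatorname{Inf}_0A$, $\operatorname{Min}A$ are defined dually.

DEFINITION 2.3. – (i) $d(K)$ is the largest dimension of a linear subspace $S$ which is spanned by vectors of $C$ and satisfies $S\cap K=\{0\}$.

(ii) A set $A\subset\mathbf R^n$ is a *$C$-chain* if $a-a'\in C\cup(-C)$ for all $a,a'\in A$. □

PROPOSITION 2.4. – The following statements hold:

(i) $d(K)=0$ if and only if $K_1\cup(-K_1)$ is closed;

(ii) if $K_1\ne\{0\}$, then $d(K)\le n-2$.

PROOF. – We have $d(K)=0$ exactly when every vector of $C$ belongs to $K\cup(-K)$. Since $C\subset L$, this means $C\cup(-C)=K_1\cup(-K_1)$, which gives (i). In case (ii), every $S$ as in Definition 2.3 satisfies $S\subsetneq L\subsetneq\mathbf R^n$. □

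EXAMPLES 2.5. – (i) *Priority levels.* Let $\mathbf R^n=\mathbf R^{n_1}\times\dots\times\mathbf R^{n_h}$. Let $K$ consist of $0$ and of the vectors whose first non-zero block has non-negative entries. Then

$$d(K)=\sum_{j\ge3}(n_j-1).$$

This is clear for $h=1$. For $h\ge2$, the cone $C$ consists of the vectors whose first block is zero and whose second block is non-negative. Such a vector belongs to $K\setminus\{0\}$ if its second block is non-zero. So the first two blocks vanish on every $S$ as in Definition 2.3.

For $j\ge3$, consider the vectors of $S$ whose first $j-1$ blocks vanish. Their $j$-th blocks form a proper subspace of $\mathbf R^{n_j}$, since $S\cap K=\{0\}$. Summing the dimensions gives the upper bound. It is attained by the space of vectors whose first two blocks vanish and whose other blocks each have sum zero.

(ii) Let $n\ge2$, and let $K$ consist of $0$, of the vectors with $z_1>0$, and of those with $z_1=0$ and $z_2,\dots,z_n>0$. The space $S=\{z:z_1=z_2=0\}$ shows that $d(K)=n-2$. □

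The proof of the next lemma is the elimination argument familiar from the theorems of Carathéodory and Kirchberger [6].

LEMMA 2.6. – Let $A,B$ be finite $C$-chains such that $b\le a$ for some $a\in\operatorname{co}A$, $b\in\operatorname{co}B$. Then there are subsets $A'\subset A$, $B'\subset B$ with the same property and $|A'|+|B'|\le d(K)+2$.

PROOF. – Choose $A'=\{p_1,\dots,p_r\}$ and $B'=\{q_1,\dots,q_s\}$ with this property and with $r+s$ least. Then $\sum\theta_ip_i-\sum\theta_j'q_j\in K$ for two systems of positive weights, each of sum $1$.

Suppose that a non-trivial linear combination of the $r+s-2$ vectors

$$p_i-p_1\quad(i\ge2),\qquad q_j-q_1\quad(j\ge2)\tag{2.3}$$

belongs to $K$ (it may be $0$). Write it as $\sum c_ip_i-\sum c_j'q_j$, where $\sum c_i=\sum c_j'=0$ and some coefficient is negative. Replace the weights by $\theta_i+tc_i$ and $\theta'_j+tc'_j$, and increase $t$ from $0$ until one of them vanishes. The difference of the two convex combinations stays in $K$, which contradicts the choice of $r+s$.

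Hence the vectors (2.3) are independent and their span meets $K$ only at $0$. Each belongs to $C\cup(-C)$, so $r+s-2\le d(K)$. □

## 3. – Convexity and chains of minimal values.

Our upper bounds hold under the following condition, due to Tanaka [14]. It is satisfied both by the convex and by the properly quasi-convex functions of [1].

DEFINITION 3.1. – A function $\varphi$ from a convex set $Y$ to $\mathbf R^n$ is *naturally quasi-convex* if for all $y_1,y_2\in Y$ and $t\in[0,1]$ there is $\theta\in[0,1]$ such that

$$\varphi(ty_1+(1-t)y_2)\le\theta\varphi(y_1)+(1-\theta)\varphi(y_2).$$

It is *convex* if one can always take $\theta=t$.

Let $X\subset\mathbf R^m$, $Y\subset\mathbf R^k$ be non-empty compact convex sets, $m,k\ge1$. A *game* is a continuous $f:X\times Y\to\mathbf R^n$ such that all the functions $f(x,\cdot)$ and $-f(\cdot,y)$ are naturally quasi-convex. If they are convex we speak of a *concave-convex game*. We put

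$$P=\bigcup_{x\in X}\operatorname{Min}f(x,Y),\qquad Q=\bigcup_{y\in Y}\operatorname{Max}f(X,y).\qquad\square$$

The two sets in (1.1) are thus $\operatorname{co}\operatorname{Inf}_0Q$ and $\operatorname{co}\operatorname{Sup}_0P$.

LEMMA 3.2. – Let $\varphi$ be naturally quasi-convex on $Y\subset\mathbf R^k$, let $Y_0\subset Y$ and $y\in\operatorname{co}Y_0$. Then:

(i) $\varphi(y)\le z$ for some $z\in\operatorname{co}\varphi(Y_0)$;

(ii) if $\varphi(y)$ is not minimal in $\varphi(Y)$, then $z$ may be taken to be a convex combination of at most $k$ points of $\varphi(Y_0)$.

PROOF. – (i) follows by induction on the number of points which represent $y$.

For (ii), by (i) and Carathéodory's theorem we need only consider the case where $Y_0$ is the vertex set of a $k$-simplex with $y$ in its interior. Let $\varphi(y')<\varphi(y)$, and prolong the segment from $y'$ through $y$ to a boundary point $y''$ of the simplex. We have $\varphi(y)\le\theta\varphi(y')+(1-\theta)\varphi(y'')$, where necessarily $\theta<1$. Therefore $\varphi(y)\le\varphi(y'')$, and we apply (i) to a facet containing $y''$. □

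We use Kakutani's theorem [5] in a form which allows empty values.

LEMMA 3.3. – Let $Z=Z_1\times\dots\times Z_h$ be a product of non-empty compact convex sets in Euclidean spaces. For each $i$ let $\Gamma_i$ be a set-valued map from $Z$ to $Z_i$ with closed graph. Then there is $z\in Z$ such that $z_i\in\operatorname{co}\Gamma_i(z)$ for every $i$ with $\Gamma_i(z)\ne\emptyset$.

PROOF. – The set $D_i=\{z:\Gamma_i(z)\ne\emptyset\}$ is compact. If it is empty, put $\Gamma_i'(z)=Z_i$. Otherwise let $\Gamma_i'(z)$ be the union of the sets $\Gamma_i(z')$ over the points $z'\in D_i$ nearest to $z$. Then $\Gamma_i'$ has closed graph and non-empty values, and agrees with $\Gamma_i$ on $D_i$. By Carathéodory's theorem $\operatorname{co}\Gamma_i'$ also has closed graph. Kakutani's theorem gives a fixed point of $\prod_i\operatorname{co}\Gamma_i'$. □

As in [1], we shall apply this theorem to the closure of the set of minimal replies. The new step is to make each player repeat his reply many times, each time without worsening the value with respect to $C$, and to average the results. This arranges the values in a $C$-chain.

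THEOREM 3.4. – For every game there are finite sets $X_0\subset X$, $Y_0\subset Y$ and points $x^*\in\operatorname{co}X_0$, $y^*\in\operatorname{co}Y_0$ such that

(i) $f(x^*,Y_0)$ is a $C$-chain contained in $\operatorname{cl}P$;

(ii) $f(X_0,y^*)$ is a $C$-chain contained in $\operatorname{cl}Q$.

PROOF. – Let $M=C\cap(-C)$, and let $\rho$ be the functional given by Lemma 2.1 for $G=C$. Let $R(x)$ be the set of minimum points of the real quasi-convex function $\lambda f(x,\cdot)$. The map $R$ has closed graph and non-empty convex values. We put

$$U=\{(x,y):y\in R(x),\ f(x,y)\in\operatorname{Min}f(x,Y)\}$$

and, for $x\in X$ and $y,y'\in Y$,

$$\begin{aligned}
E_0(x)&=\{w\in Y:(x,w)\in\operatorname{cl}U\},\\
E_1(x,y)&=\{w\in E_0(x):f(x,y)-f(x,w)\in C\},\\
E_2(x,y,y')&=\{w\in E_1(x,y):\rho f(x,w)\ge\rho f(x,y')\}.
\end{aligned}$$

These maps have closed graphs. Moreover $E_0(x)\subset R(x)$ and $f(x,E_0(x))\subset\operatorname{cl}P$. We need two further properties.

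(a) *If $y\in R(x)$, then $E_1(x,y)\ne\emptyset$. In particular $E_0(x)\neq\emptyset$.*

By Lemma 2.2 there is a minimal value $f(x,w)\le f(x,y)$. By (2.2), $w\in R(x)$ and $f(x,y)-f(x,w)\in K_1$. So $w\in E_1(x,y)$.

(b) *If $y'\in\operatorname{co}E_1(x,y)$, then $y'\in R(x)$, $f(x,y)-f(x,y')\in C$ and $E_2(x,y,y')\ne\emptyset$.*

The first assertion follows from the convexity of $R(x)$. By Lemma 3.2 (i) there is $z\in\operatorname{co}f(x,E_1(x,y))$ with $f(x,y')\le z$. Since $\lambda(z)=\lambda f(x,y')$, we have $z-f(x,y')\in K_1\subset C$. Also $f(x,y)-z\in C$, and the second assertion follows by addition. Finally $\rho(z)\ge\rho f(x,y')$, so $\rho f(x,w)\ge\rho f(x,y')$ for some $w\in E_1(x,y)$.

Now fix a positive integer $J$. For unknowns $x\in X$ and $y,y_0,\dots,y_J,w_1,\dots,w_J\in Y$ consider the conditions

$$\begin{gathered}
y_0\in\operatorname{co}E_0(x),\qquad y=\frac1J\sum_{j=1}^Jw_j,\\
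y_j\in\operatorname{co}E_1(x,y_{j-1}),\qquad w_j\in\operatorname{co}E_2(x,y_{j-1},y_j)\qquad(1\le j\le J).
\end{gathered}\tag{3.1}$$

Add the symmetric conditions, obtained by exchanging the roles of $x$ and $y$ and replacing $f$ by $-f$, with new auxiliary unknowns in $X$. There is then exactly one condition for each unknown. Lemma 3.3 yields a point which satisfies every condition whose right-hand side is non-empty. By (a), (b) and induction on $j$, all the right-hand sides are non-empty at that point. So the whole system is satisfied.

Put $z_j=f(x,y_j)$ and $\varepsilon_j=\rho(z_{j-1})-\rho(z_j)$. By (b), $z_{j-1}-z_j\in C$. Hence $\{z_0,\dots,z_J\}$ is a $C$-chain, $\varepsilon_j\ge0$, and $\sum_j\varepsilon_j\le c$, where $c$ is the oscillation of $\rho f$ on $X\times Y$. For $w\in E_2(x,y_{j-1},y_j)$ we have

$$\operatorname{dist}\big(z_{j-1}-f(x,w),M\big)\le\rho\big(z_{j-1}-f(x,w)\big)\le\varepsilon_j.\tag{3.2}$$

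Call $j$ *good* if $\varepsilon_j\le J^{-1/2}$. All but at most $cJ^{1/2}$ indices are good. For $J>c^2$ let $\bar y$ be the average of the $w_j$ over the good indices. Then

$$\|y-\bar y\|\le cJ^{-1/2}\operatorname{diam}Y.$$

By Carathéodory's theorem, $\bar y$ is a convex combination of points $v_0,\dots,v_k$, each belonging to $E_2(x,y_{j-1},y_j)$ for some good $j$. The set $C\cup(-C)$ is invariant under translations by $M$, so (3.2) gives

$$\operatorname{dist}\big(f(x,v_i)-f(x,v_l),\,C\cup(-C)\big)\le2J^{-1/2}\qquad(0\le i,l\le k).$$

The symmetric statements hold in $X$. Let $J\to\infty$ along a subsequence for which $x$, $y$, the points $v_i$, their weights and their counterparts in $X$ all converge. Let $x^*,y^*$ be the limits of $x,y$, and let $Y_0$ be the set of limits of the $v_i$. Then $y^*\in\operatorname{co}Y_0$, $Y_0\subset E_0(x^*)$, and $f(x^*,Y_0)$ is a $C$-chain. The set $X_0$ is obtained in the same way. □

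## 4. – Games which require large convex hulls.

DEFINITION 4.1. – Let $r,s\ge1$. A game *requires $(r,s)$ points* if $|A|\ge r$ and $|B|\ge s$ whenever $A\subset\operatorname{cl}P$ and $B\subset\operatorname{cl}Q$ are finite sets such that $b\le a$ for some $a\in\operatorname{co}A$, $b\in\operatorname{co}B$. □

Since $\operatorname{Sup}_0P\subset\operatorname{cl}P$ and $\operatorname{Inf}_0Q\subset\operatorname{cl}Q$, these lower bounds apply to every instance of (1.1).

In this section we assume

$$K_1\ne\{0\},\qquad 1\le r,s\le N,\qquad r+s\le d(K)+2 .$$

Choose $e\in\operatorname{ri}K$ with $\lambda(e)=1$, and choose $u\in\operatorname{ri}K_1$. Choose independent vectors $a_1,\dots,a_{r-1},b_1,\dots,b_{s-1}\in C$ whose span meets $K$ only at $0$. Put $a_i=0$ for $i\ge r$ and $b_i=0$ for $i\ge s$. Let $S_a$ and $S_b$ be the spans of the $a_i$ and of the $b_i$.

Let $\Delta\subset\mathbf R^{N-1}$ be the simplex with vertices $v_0,\dots,v_{N-1}$ such that $v_i-v_{i-1}$ is the $i$-th unit vector and $\sum v_i=0$. The origin is interior to $\Delta$. Each face of $\Delta$ has a componentwise least point and a componentwise greatest point, and both are vertices.

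We take $X=Y=[-1,1]\times\Delta$ and write $x=(\xi,\sigma)$, $y=(\eta,\tau)$. With $t^-=\max(-t,0)$, we define

$$F(x,y)=\langle\sigma,\tau\rangle-\xi\eta-\tfrac12(\xi^-)^2+\tfrac12(\eta^-)^2,$$

$$f(x,y)=F(x,y)\,e+(\xi-\eta)\,u+\sum_{i=1}^{N-1}\tau_i\,(a_i-\xi u)+\sum_{i=1}^{N-1}\sigma_i\,(b_i+\eta u).\tag{4.1}$$

THEOREM 4.2. – The function (4.1) is a concave-convex game which requires $(r,s)$ points.

PROOF. – Apart from the terms $-\frac12(\xi^-)^2e$ and $\frac12(\eta^-)^2e$, the function $f$ is affine in each of $x$ and $y$. Since $e\in K$, it is a concave-convex game.

We have $f-Fe\in L$, so $\lambda f=F$. By (2.1), a strict inequality between two values of $F$ implies the same strict inequality between the corresponding values of $f$. Thus $y$ minimizes $F(x,\cdot)$ whenever $f(x,y)\in\operatorname{Min}f(x,Y)$, and similarly for maxima.

The variables of $F$ separate. For the part $F-\langle\sigma,\tau\rangle$ one finds:

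| given | minimizing $\eta$ | minimum | given | maximizing $\xi$ | maximum |
|---|---|---|---|---|---|
| $\xi<0$ | $\xi$ | $-\xi^2$ | $\eta>0$ | $-\eta$ | $\eta^2/2$ |
| $\xi=0$ | $[0,1]$ | $0$ | $\eta=0$ | $[0,1]$ | $0$ |
| $\xi>0$ | $1$ | $-\xi$ | $\eta<0$ | $1$ | $-\eta+\eta^2/2$ |

Since $0$ is interior to $\Delta$, it follows that

$$\min_Y F(x,\cdot)\le0\le\max_X F(\cdot,y),\tag{4.2}$$

with equality on the left only for $x=0$, and on the right only for $y=0$. In particular $\lambda\le0$ on $\operatorname{cl}P$ and $\lambda\ge0$ on $\operatorname{cl}Q$.

We next describe $\operatorname{cl}P\cap\ker\lambda$. By (4.2) and compactness, each of its points is a limit of minimal values $f(x,y)$ with $x\to0$. Consider such a value, with $x$ so close to $0$ that $\sum\sigma_i<1$.

If $\xi>0$, then $\eta=1$. If $\xi=0$, then on $0\le\eta\le1$ the function $f$ depends on $\eta$ only through the term $-\eta(1-\sum\sigma_i)u$. So minimality again forces $\eta=1$.

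If $\xi<0$, then $\eta=\xi$, and $\tau$ lies in the face of $\Delta$ on which $\langle\sigma,\cdot\rangle$ is least. By (2.1), all the vectors $a_i-\xi u$ belong to $\operatorname{ri}K_1\subset K\setminus\{0\}$. Minimality therefore forces $\tau$ to be the least vertex of that face.

Put $p_j=\sum_i(v_j)_i\,a_i$. Passing to the limit we obtain

$$\operatorname{cl}P\cap\ker\lambda\subset\{p_0,\dots,p_{N-1}\}\cup(-u+S_a).\tag{4.3}$$

Maximal values with $y\to0$ and $\sum\tau_i<1$ are treated likewise. If $\eta\le0$, then $\xi=1$. If $\eta>0$, then $\xi=-\eta$ and $\sigma$ is a vertex, because $b_i+\eta u\in\operatorname{ri}K_1$. With $q_j=\sum_i(v_j)_i\,b_i$ this gives

$$\operatorname{cl}Q\cap\ker\lambda\subset\{q_0,\dots,q_{N-1}\}\cup(u+S_b).\tag{4.4}$$

Now let $A,B,a,b$ be as in Definition 4.1, and discard the points which have weight zero in $a$ or $b$. From $0\le\lambda(b)\le\lambda(a)\le0$ we see that $A$ and $B$ lie in $\ker\lambda$. Let $\theta$ be the total weight of the points of $A$ in $-u+S_a$, and $\theta'$ that of the points of $B$ in $u+S_b$. By (4.3) and (4.4),

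$$a=-\theta u+a',\qquad b=\theta'u+b',\qquad a'\in S_a,\quad b'\in S_b .$$

Hence

$$a'-b'=(a-b)+(\theta+\theta')u\in K\cap(S_a\oplus S_b)=\{0\}.$$

It follows that $a'=b'=0$ and $-(\theta+\theta')u\in K$, so $\theta=\theta'=0$. Thus $A\subset\{p_0,\dots,p_{N-1}\}$ and $0\in\operatorname{co}A$.

Since $p_j-p_{j-1}=a_j$, the points $p_0,\dots,p_{r-1}$ are affinely independent, and $p_j=p_{r-1}$ for $j\ge r$. Since $\sum_jp_j=0$, the origin lies in the relative interior of the simplex with vertices $p_0,\dots,p_{r-1}$. So $A$ contains all $r$ vertices. For the same reason $B$ contains the $s$ distinct points $q_0,\dots,q_{s-1}$. □

EXAMPLE 4.3. – Take three priority levels of sizes $1,1,2$, and $N=r=2$, $s=1$. With $e=(1,0,0,0)$, $u=(0,1,0,0)$ and $a_1=(0,0,1,-1)$ we get $\Delta=[-\frac12,\frac12]$ and

$$f(x,y)=\big(F(x,y),\ \xi-\eta-\xi\tau+\eta\sigma,\ \tau,\ -\tau\big).$$

Both $p_0$ and $p_1$ belong to $\operatorname{cl}P$: let $x\to0$ with $\xi<0$ and $\sigma$ of either sign. Also $0\in\operatorname{cl}Q$: let $y\to0$ with $\eta>0$. By (4.2)–(4.4),

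$$\operatorname{Sup}_0P=\{(0,0,\tfrac12,-\tfrac12),\ (0,0,-\tfrac12,\tfrac12)\},\qquad\operatorname{Inf}_0Q=\{0\}.$$

The only minimax value is the midpoint of the two maximin values, and it is comparable with neither. □

## 5. – Minimax theorems with and without convex hulls.

We first prove the upper bound.

THEOREM 5.1. – Let $K$ satisfy (H), and let $f$ be a game with $X\subset\mathbf R^m$, $Y\subset\mathbf R^k$. Then there are $\alpha_1,\dots,\alpha_r\in\operatorname{Sup}_0P$ and $\beta_1,\dots,\beta_s\in\operatorname{Inf}_0Q$, with

$$r\le k,\qquad s\le m,\qquad r+s\le d(K)+2,$$

such that $\beta_0\le\alpha_0$ for some $\alpha_0\in\operatorname{co}\{\alpha_1,\dots,\alpha_r\}$ and $\beta_0\in\operatorname{co}\{\beta_1,\dots,\beta_s\}$.

PROOF. – Take $x^*,y^*,X_0,Y_0$ from Theorem 3.4 and put $\gamma=f(x^*,y^*)$. There is a $C$-chain $A\subset f(x^*,Y)\cap\operatorname{cl}P$ with $|A|\le k$ such that $\gamma\le a$ for some $a\in\operatorname{co}A$. Indeed, if $\gamma\in\operatorname{Min}f(x^*,Y)$ we take $A=\{\gamma\}$. Otherwise Lemma 3.2 (ii) provides a suitable subset of $f(x^*,Y_0)$.

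Symmetrically, there is a $C$-chain $B\subset f(X,y^*)\cap\operatorname{cl}Q$ with $|B|\le m$ such that $b\le\gamma$ for some $b\in\operatorname{co}B$. By Lemma 2.6 we may pass to subsets $\{p_1,\dots,p_r\}\subset A$ and $\{q_1,\dots,q_s\}\subset B$ with $r+s\le d(K)+2$ such that $\sum\theta'_jq_j\le\sum\theta_ip_i$ for suitable convex weights.

By Lemma 2.2, each $p_i$ lies below a maximal element $\alpha_i$ of $\operatorname{cl}P$ and above an element of $\operatorname{Min}f(x^*,Y)\subset P$. Hence $\alpha_i\in\operatorname{Sup}_0P$. In the same way we find $\beta_j\in\operatorname{Inf}_0Q$ with $\beta_j\le q_j$. Then $\sum\theta'_j\beta_j\le\sum\theta_i\alpha_i$. □

When $m=k$ these bounds are exact for each individual cone.

THEOREM 5.2. – Let $K$ satisfy (H) and let $r,s,N\ge1$. The following statements are equivalent:

(i) some concave-convex game with $X,Y\subset\mathbf R^N$ requires $(r,s)$ points;

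(ii) some game with $X,Y\subset\mathbf R^N$ requires $(r,s)$ points;

(iii) $r,s\le N$ and $r+s\le d(K)+2$.

PROOF. – Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 5.1. Assume (iii). If $K_1=\{0\}$, then $d(K)=0$, so $r=s=1$ and any constant game will do. Otherwise we use Theorem 4.2. □

COROLLARY 5.3. – Let $K$ satisfy (H).

(i) If $K_1\cup(-K_1)$ is closed, then for every game there are $\beta\in\operatorname{Inf}_0Q$ and $\alpha\in\operatorname{Sup}_0P$ with $\beta\le\alpha$.

(ii) If $K_1\cup(-K_1)$ is not closed, then (1.1) still holds for every game. If either of its two hulls is removed, it fails for some concave-convex game with $X,Y\subset\mathbf R^2$.

PROOF. – By Proposition 2.4 the two cases are $d(K)=0$ and $d(K)\ge1$. Apply Theorem 5.1, and Theorem 5.2 with $(r,s)=(2,1)$ and $(1,2)$. □

Thus the question is decided by whether the set of vectors of $L$ comparable with $0$ is closed.

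Statement (i) covers many cones for which no saddle-point argument is available, for instance all orderings with two priority levels. Recall from [1] that $(x,y)$ is a *generalized saddle-point* if $f(x,y)\in\operatorname{Min}f(x,Y)\cap\operatorname{Max}f(X,y)$. The first half of the next statement is the usual scalarization, and the second is a version of Fishburn's observation [3].

PROPOSITION 5.4. – If $K_1=\{0\}$, every game has a generalized saddle-point. If $K_1\ne\{0\}$, there is a concave-convex game with $X=Y=[-1,1]$ in which $q\le p$ holds for no $p\in P$, $q\in Q$. This game has no generalized saddle-point.

PROOF. – If $K_1=\{0\}$, then $\lambda>0$ on $K\setminus\{0\}$. The function $\lambda f$ is continuous, quasi-concave in $x$ and quasi-convex in $y$, so it has a saddle-point by Sion's theorem [11]. This is a generalized saddle-point of $f$.

If $K_1\neq\{0\}$, take (4.1) with $N=r=s=1$. By (4.2), $q\le p$ would force $p\in\operatorname{Min}f(0,Y)=\{-u\}$ and $q\in\operatorname{Max}f(X,0)=\{u\}$. This is impossible since $u>0$. □

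We remark that for $n\ge2$ a total of $n$ points always suffices in (1.1), by Theorem 5.1 and Proposition 2.4. By Example 2.5 (ii) and Theorem 5.2, no smaller total works for all cones in $\mathbf R^n$. We make no claim that the bounds $r\le k$, $s\le m$ are sharp when $m\ne k$.

## REFERENCES

[1] F. FERRO, *Minimax type theorems for n-valued functions*, Ann. Mat. Pura Appl., (4) **132** (1982), pp. 113-130.

[2] F. FERRO, *A minimax theorem for vector-valued functions*, J. Optim. Theory Appl., **60** (1989), pp. 19-31.

[3] P. C. FISHBURN, *On the foundations of game theory: the case of non-Archimedean utilities*, Internat. J. Game Theory, **1** (1971/72), pp. 65-71.

[4] R. HARTLEY, *On cone-efficiency, cone-convexity and cone-compactness*, SIAM J. Appl. Math., **34** (1978), pp. 211-222.

[5] S. KAKUTANI, *A generalization of Brouwer's fixed point theorem*, Duke Math. J., **8** (1941), pp. 457-459.

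[6] P. KIRCHBERGER, *Über Tchebychefsche Annäherungsmethoden*, Math. Ann., **57** (1903), pp. 509-540.

[7] X. B. LI - S. J. LI - Z. M. FANG, *A minimax theorem for vector-valued functions in lexicographic order*, Nonlinear Anal., **73** (2010), pp. 1101-1108.

[8] J. W. NIEUWENHUIS, *Some minimax theorems in vector-valued functions*, J. Optim. Theory Appl., **40** (1983), pp. 463-475.

[9] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, N. J. (1970).

[10] L. S. SHAPLEY, *Equilibrium points in games with vector payoffs*, Naval Res. Logist. Quart., **6** (1959), pp. 57-61.

[11] M. SION, *On general minimax theorems*, Pacific J. Math., **8** (1958), pp. 171-176.

[12] A. STERNA-KARWAT, *On existence of cone-maximal points in real topological linear spaces*, Israel J. Math., **54** (1986), pp. 33-41.

[13] T. TANAKA, *Some minimax problems of vector-valued functions*, J. Optim. Theory Appl., **59** (1988), pp. 505-524.

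[14] T. TANAKA, *Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions*, J. Optim. Theory Appl., **81** (1994), pp. 355-377.
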